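# Deriving Conditions for the Number of Frequent Itemsets in a Sample to Be Log-Normal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number $Z$ of itemsets with support at least $\alpha$ is often estimated by the corresponding count $\hat Z$ in a sample of $n$ transactions. Jin et al. (EDBT 2009) observed that $\hat Z$ looks log-normal and asked when and why this holds. We answer this for databases whose count grows regularly near $\alpha$, with local exponent $\beta$, and for samples with $\beta\ll\alpha n=O(\beta^2)$. Suppose the union of two borderline itemsets has support close to $\rho\alpha$, apart from sufficiently few pairs, and $\rho$ stays away from $\alpha$ and $1$. Then $\log\hat Z$ is asymptotically normal, with variance parameter $\beta^2(\rho-\alpha)/(\alpha n)$ and median bias asymptotic to $\beta^2(1-\rho)/(2\alpha n)$. When $\alpha n$ is of order $\beta^2$, this overlap condition is also necessary for one log-normal law to hold at all nearby thresholds. In that range a corrected estimator attains the optimal limiting variance. Finally, strict log-concavity of the count as a function of the threshold implies the overlap condition, however the items are correlated.

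## 1. INTRODUCTION

A transaction database is a collection of subsets of an item set $I$. The support of an itemset is the fraction of transactions containing it, and the itemset is frequent if its support is at least a threshold $\alpha$. The number $Z$ of frequent itemsets determines the output size of a mining query, so one would like to know it in advance. The obvious estimate is the number $\hat Z$ of itemsets that are frequent in a random sample.

Jin, McCallen, Breitbart, Fuhry and Wang [11] analyzed this *sampling estimator* for a fixed database as the sample size tends to infinity. At practical sample sizes they saw two effects that this limit does not capture: $\hat Z$ is usually too large, and $\log\hat Z$, rather than $\hat Z$, looks normal. They gave a heuristic for the first effect and posed the second as an open question.

We therefore ask: *for which databases is $\hat Z$ log-normal, and with which parameters?* The difficulty is that $\hat Z$ is a sum of possibly exponentially many strongly dependent indicators. We let the database grow with the sample, and assume that multiplying $\alpha$ by $e^u$ multiplies $Z$ by about $e^{-\beta u}$ for small $u$. We consider samples of size $n$ with $\beta\ll\alpha n=O(\beta^2)$. The threshold $\alpha$ may tend to zero. Within this setting we prove the following.

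**Log-Normal Law:** Suppose that the union of two itemsets of support near $\alpha$ has support near $\rho\alpha$, with sufficiently few exceptions. If $\rho$ stays away from $\alpha$ and $1$, then
$$\log\hat Z\ \approx\ \mathcal N\Big(\log Z+(1+o(1))\frac{\beta^2(1-\rho)}{2\alpha n},\ \ \frac{\beta^2(\rho-\alpha)}{\alpha n}\Big)$$
(Theorem 1). Sampling noise shared by the itemsets produces the fluctuation. Noise particular to each itemset produces the overestimate.

**Corrected Estimator:** When $\alpha n\asymp\beta^2$, the same sample yields a bias correction and a confidence interval. The limiting variance matches the local minimax bound for all estimators (Theorem 3).

**Necessity:** When $\alpha n\asymp\beta^2$, a single log-normal law holds at all nearby thresholds if and only if the overlap condition holds with convergent $\rho$ (Theorem 4).

**A Criterion from the Counts Alone:** The overlap condition holds whenever the logarithm of the count is, to leading order, strictly concave in the threshold (Theorem 5). No assumption on the dependence between items is needed. Regular growth alone is not enough (Section 5).

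## 2. SAMPLING ESTIMATOR

A database is a probability distribution $\mu$ on subsets of $I$, for example the uniform distribution on the rows of a table. Let $X_S(t)=1$ if $S\subseteq t$, and $X_S(t)=0$ otherwise. Draw $t_1,\dots,t_n$ independently from $\mu$, and put
$$f(S)=E_\mu X_S,\qquad N(S)=\sum_i X_S(t_i),$$
$$Z(a)=|\{S:f(S)\ge a\}|,\qquad \hat Z(a)=|\{S:N(S)\ge an\}|.$$
We write $Z=Z(\alpha)$ and $\hat Z=\hat Z(\alpha)$.

Limits are taken along a sequence of databases and parameters $\alpha,\beta,n$, whose index we suppress. Logarithms are natural, "whp" means with probability tending to one, and $G$ is an independent standard normal variable. Set
$$M=\alpha n,\qquad b=\beta/M,\qquad \lambda=\beta^2/M,\qquad \sigma=\sqrt\lambda .$$
**Throughout, $\limsup\alpha<1$, $b\to0$ and $\liminf\lambda>0$.** Hence $M,\beta\to\infty$, $\beta=\sigma\sqrt M$ and $\lambda=b\beta=o(\beta)$.

### 2.1 Growth and Overlap

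DEFINITION 1. *The* growth condition *consists of two requirements.*

*(G1) For each fixed real $x$, $\ \log Z(\alpha e^{xb})=\log Z-x\lambda+o(\lambda)$.*

*(G2) For some constant $C$ and all $x\ge0$, $\ Z(\alpha e^{-xb})\le Ze^{C\lambda(1+x)}$.*

Define a window and a band of borderline itemsets by
$$\mathcal W_K=\{S:\alpha e^{-Kb}\le f(S)\le\alpha e^{Kb}\},\qquad \mathcal B=\{S:\alpha\le f(S)<\alpha e^{b}\}.$$
Under (G1), $|\mathcal B|\ge cZ$ eventually, for a constant $c>0$. Let $\rho$ be the average of $f(S\cup S')/\alpha$ over $\mathcal B^2$, and put
$$q=\rho-\alpha,\qquad v=1-\rho .$$

DEFINITION 2. *The* overlap condition *holds if, for all fixed $K,\delta>0$, eventually at most $e^{-K\lambda}Z^2$ pairs in $\mathcal W_K^2$ have $|f(S\cup S')/\alpha-\rho|>\delta$.*

For bounded $\lambda$, this says that each window has $o(Z^2)$ exceptional pairs.

THEOREM 1. *Assume the growth and overlap conditions, and that $q$ and $v$ stay bounded away from $0$. Let $m$ be a median of $\log\hat Z$. Then*
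$$\frac{\log\hat Z-m}{\sqrt{\lambda q}}\Rightarrow\mathcal N(0,1),\qquad m=\log Z+(1+o(1))\frac{\lambda v}{2}.$$

In particular, if $\lambda\to\infty$, then $\hat Z/Z\to\infty$ in probability. In the proofs we pass to subsequences along which $\alpha$, $\rho$ and $\lambda$ converge, the last possibly to $\infty$. We then treat $q$ and $v$ as constants.

### 2.2 Distant and Typical Itemsets

LEMMA 1. *Assume (G2), and fix a real $x$ and $k\ge1$. For every sufficiently large fixed integer $K$, eventually*
$$\sum_{f(S)<\alpha e^{-Kb}}Pr\big(N(S)\ge Me^{xb}\big)^{1/k}=O(Ze^{-K\lambda}),$$
*with an implied constant independent of $K$.*

**Proof:** Itemsets of support $0$ contribute nothing. Let $\alpha e^{-(j+1)b}\le f(S)<\alpha e^{-jb}$, where $j\ge K\ge2|x|$. The Chernoff bound for $N(S)$ is $\exp(-Me^{xb}\psi((j+x)b))$, where
$$\psi(y)=y-1+e^{-y}\ge\min(y,y^2)/3.$$
This is at most $\exp(-\lambda j\min(j,1/b)/24)$. There are at most $Ze^{C\lambda(j+2)}$ such itemsets. For large $K$, their total contribution is therefore eventually at most $Ze^{-\lambda j}$. Sum over $j$. □

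For functions of a transaction, write $\langle\varphi,\psi\rangle=E_\mu[\varphi\psi]/\alpha$. Thus $\langle X_S,X_{S'}\rangle=f(S\cup S')/\alpha$. Let $g$ be the average of $X_S$ over $\mathcal B$, so that $\|g\|^2=\rho$. Put
$$Y_S=X_S-g,\qquad \xi_S=\frac{N(S)-nf(S)}{\sqrt M},\qquad \xi=\frac1{\sqrt M}\sum_i\big(g(t_i)-E_\mu g\big).$$
The summands of $\xi$ are bounded and $M\to\infty$, so $\xi\Rightarrow\mathcal N(0,q)$.

LEMMA 2. *Assume the growth and overlap conditions. There is a sequence $\delta_0\to0$ with the following property. Call $S$* regular *if $|\langle X_S,g\rangle-\rho|\le\delta_0$. For all fixed $K,\delta>0$, eventually:*

*(a) at most $e^{-K\lambda}Z$ members of $\mathcal W_K$ are irregular;*

*(b) uniformly over regular $S\in\mathcal W_K$, $\|Y_S\|^2=v+o(1)$ and $E_\mu Y_S=O(\alpha b)$;*

*(c) at most $e^{-K\lambda}Z^2$ pairs of regular members of $\mathcal W_K$ have $|\langle Y_S,Y_{S'}\rangle|>\delta$.*

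**Proof:** For $S\in\mathcal W_K$, the number $\langle X_S,g\rangle$ is the average over $S'\in\mathcal B$ of $f(S\cup S')/\alpha\in[0,2]$. If it differs from $\rho$ by more than $2\delta$, then $S$ lies in at least $\delta|\mathcal B|/2$ exceptional pairs. Definition 2, applied with a larger constant in place of $K$, bounds the number of such $S$ by $e^{-K\lambda}Z$. Letting $\delta\to0$ slowly gives (a). Expanding the inner products gives (b) and (c). □

## 3. THE LOG-NORMAL LAW

### 3.1 The Simple Case

We begin with bounded $\lambda$, where a second moment computation suffices. The next theorem implies Theorem 1 in this case.

THEOREM 2. *Assume the growth and overlap conditions, and let $\lambda$ be bounded. For each fixed $x$,*
$$\log\hat Z(\alpha e^{xb})=\log Z-\lambda x+\sigma\xi+\lambda v/2+o_P(1).$$

**Proof:** By Lemma 1 and (G1), itemsets outside $\mathcal W_K$ contribute $O(Ze^{-K\lambda})$ in expectation. An itemset in $\mathcal W_K$ with $f(S)=\alpha e^{yb}$ is counted exactly when $\xi_S\ge z_S$, where $z_S=\sigma(x-y)+o(1)$. Let
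$$p_S(\xi)=Pr(\xi+\sqrt v\,G\ge z_S\mid\xi).$$

For all but $o(Z^2)$ pairs in $\mathcal W_K^2$, Definition 2 and Lemma 2 show that $\xi_S$ and $\xi_{S'}$ have variance $q+v+o(1)$. The variance of $\xi$ and all three covariances are $q+o(1)$. By the central limit theorem, $(\xi,\xi_S,\xi_{S'})$ has the limit law of
$$(\sqrt q\,G_0,\ \sqrt q\,G_0+\sqrt v\,G_1,\ \sqrt q\,G_0+\sqrt v\,G_2),$$
with independent standard normals $G_i$. The last two coordinates have no atoms and are independent given the first. Hence
$$E\big[(1_{\xi_S\ge z_S}-p_S(\xi))(1_{\xi_{S'}\ge z_{S'}}-p_{S'}(\xi))\big]\to0.$$
It follows that the count over $\mathcal W_K$ is $\sum_{\mathcal W_K}p_S(\xi)+o_P(Z)$. By (G1), this sum divided by $Z$ equals
$$\int_{-K}^K Pr\big(\xi+\sqrt v\,G\ge\sigma(x-y)\mid\xi\big)\,\lambda e^{-\lambda y}\,dy+o(1).$$
The error is uniform in $\xi$, because the probability is monotone in $y$. As $K\to\infty$, the integral tends to
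$$E[e^{-\lambda x+\sigma(\xi+\sqrt vG)}\mid\xi]=e^{-\lambda x+\sigma\xi+\lambda v/2}.\qquad\square$$

### 3.2 The General Case

Now let $\lambda\to\infty$, and assume the hypotheses of Theorem 1. The overlap condition controls covariances only up to $o(1)$. A direct computation therefore leaves an error $o(\lambda)$ in $\log\hat Z$, which can exceed the fluctuation $\sigma$. We use that computation only to locate the relevant itemsets. We then prove a central limit theorem for the inverse of the sampled count, and find the local slope of the count by resampling.

The basic tool is a version of the cavity computation for spin glasses [16]. Its conclusion is the familiar count for the random energy model [9].

LEMMA 3. *Let $A$ be a finite set, $R\to\infty$ and $b\to0$. Let $U_1,\dots,U_n:A\to[-4,4]$ be independent centered random functions, and put*
$$H(S)=b\sum_iU_i(S),\qquad \Gamma(S,S')=E[H(S)H(S')]/R.$$
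*Suppose $\Gamma(S,S)\to w>0$ uniformly. Suppose also that, for all fixed $K,\delta>0$, the fraction of pairs with $|\Gamma(S,S')|>\delta$ is eventually at most $e^{-KR}$. Then, for fixed $y\ge0$,*
$$|\{S:H(S)\ge yR\}|=|A|\exp\big(-Ry^2/(2w)+o_P(R)\big).$$

**Proof:** Let $\phi(\theta)=\log(|A|^{-1}\sum_Se^{\theta H(S)})$, with $\theta$ in a bounded interval. Write $[\cdot]$ for averaging with weights proportional to $e^{\theta H}$, using independent copies $S,S'$ when there are two arguments. Write $[\cdot]_i$ for the same average with $U_i$ omitted from $H$. The two sets of weights agree within a factor $1+O(b)$. Taylor's theorem gives
$$[U_i]=[U_i]_i+\theta b\big([U_i^2]_i-[U_i]_i^2\big)+O(b^2[U_i^2]_i).$$

Let $\Gamma_i(S,S')=b^2E[U_i(S)U_i(S')]/R$, so that $\Gamma=\sum_i\Gamma_i$. Since $U_i$ is independent of the weights in $[\cdot]_i$, we have $E[U_i]_i=0$ and
$$b^2E[U_i^2]_i=R\,E[\Gamma_i(S,S)]_i,\qquad b^2E[U_i]_i^2=R\,E[\Gamma_i(S,S')]_i .$$
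Also $2|\Gamma_i(S,S')|\le\Gamma_i(S,S)+\Gamma_i(S',S')$. Replacing $[\cdot]_i$ by $[\cdot]$ in these terms thus costs $O(bR)$ in total, and
$$E\phi'(\theta)=\theta R\big(w-E[\Gamma(S,S')]\big)+o(R).\tag{1}$$

The relative entropy of the weights with respect to the uniform distribution is $D=\theta\phi'-\phi$. Jensen's inequality gives $E\phi\ge0$, so (1) gives $ED=O(R)$. By the entropy inequality, a set of pairs of uniform measure at most $e^{-KR}$ has weight at most $(2D+\log2)/(KR)$. As $K$ and $\delta$ are arbitrary and $\Gamma$ is bounded, $E[\Gamma(S,S')]\to0$. Integrating (1) yields $E\phi(\theta)=\theta^2wR/2+o(R)$.

Omitting $U_i$ changes $\phi$ by $O(b[|U_i|]_i)$. The Efron–Stein inequality [5] therefore gives $Var(\phi)=O(R)$. Thus $\phi(\theta)/R\to\theta^2w/2$ in probability. Every subsequence has a further subsequence on which this holds almost surely for all rational $\theta$, and hence by convexity for all $\theta$. The Gärtner–Ellis theorem [8] then gives a large deviation principle for $H(S)/R$, with $S$ uniform, at speed $R$ and with rate $y^2/(2w)$. This is the claim. □

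**Which Itemsets Does the Sample Count?** Almost all of them are slightly infrequent, by an amount that we can identify.

LEMMA 4. *There is a deterministic family $\mathcal G$ of regular itemsets, with $f(S)=\alpha e^{-(v+o(1))b}$ uniformly and $|\mathcal G|=Ze^{(v+o(1))\lambda}$, such that the function*
$$L(k)=\log|\{S\in\mathcal G:N(S)\ge k\}|$$
*satisfies $\log\hat Z=L(M)+o_P(1)$. For fixed $z>-v$ and deterministic $k=M+(z+o(1))\beta$,*
$$L(k)=\log|\mathcal G|-\lambda(v+z)^2/(2v)+o_P(\lambda).\tag{2}$$

**Proof:** Write $f(S)=\alpha e^{-xb}$. For fixed $0\le x_1<x_2$, there are $Ze^{x_2\lambda+o(\lambda)}$ regular itemsets with $x_1<x\le x_2$. By Lemma 2, Lemma 3 applies to them with
$$U_i(S)=Y_S(t_i)-E_\mu Y_S,\qquad R=\lambda,\qquad w=v.$$
Here $b(N(S)-nf(S))=H(S)+\sigma\xi$, and $\sigma\xi=o_P(\lambda)$. So the event $N(S)\ge M+z\beta$ has the form $H(S)\ge(x+z+o_P(1))\lambda$, uniformly in $S$.

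Take $z=0$. A thin band at $x$ contributes $Z\exp(\lambda(x-x^2/(2v)))$, up to an arbitrarily small multiple of $\lambda$ in the exponent. Moreover,
$$x-\frac{x^2}{2v}=\frac v2-\frac{(x-v)^2}{2v}.$$
Itemsets with $x\le0$, itemsets with $x>K$, and irregular members of $\mathcal W_K$ contribute $O_P(Z)$ altogether, by Lemmas 1 and 2. Cover $(0,K]$ by finitely many thin bands. For each fixed $\epsilon>0$, regular itemsets with $|x-v|\le\epsilon$ then make up a fraction $1-o_P(1)$ of $\hat Z$. Define $\mathcal G$ by letting $\epsilon\to0$ slowly. Lemma 3 applied to $\mathcal G$ gives (2). □

We also need inner products computed from the sample. For $S,S'\in\mathcal G$, possibly equal, let
$$D(S,S')=\frac1M\sum_iY_S(t_i)Y_{S'}(t_i)-\langle Y_S,Y_{S'}\rangle .$$
The summands lie in $[-1,1]$ and have second moment $O(\alpha)$. Using Bernstein's inequality [5] for the tail, we get, for a constant $c>0$,
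$$ED^2=O(1/M),\qquad Pr(|D|>\sqrt b)\le2e^{-c\beta}.\tag{3}$$

**The Slope of the Sampled Count.** Let $F(u,h)=Pr(L(M+u\sqrt M)\ge h)$.

LEMMA 5. *For fixed real $u,x$, fixed $\epsilon>0$, and any deterministic sequence $h$,*
$$F(u+x+\epsilon,h)-o(1)\le F(u,h+x\sigma)\le F(u+x-\epsilon,h)+o(1).$$

**Proof:** First let $0<\epsilon<x$. Independently for each $i$, replace $t_i$ by a fresh transaction $t_i'$ with probability $p=x/(v\sigma)$. Let $J_i$ indicate replacement, and let $N',L'$ refer to the new sample. The two samples are exchangeable.

For deterministic $k=M+O(\sqrt M)$, define
$$A_k=\{S\in\mathcal G:\ k\le N(S)\le M+\epsilon_0\beta,\ \ |D(S,S)|\le\sqrt b\},$$
where $\epsilon_0\to0$ slowly. By (2), (3) and Markov's inequality, $|A_k|=(1-o_P(1))e^{L(k)}$, and $|A_k|\ge e^{-\lambda}|\mathcal G|$ whp.

Condition on the first sample, and let $U_i(S)$ be $J_i(Y_S(t_i')-Y_S(t_i))$ minus its conditional mean. Then
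$$N'(S)-N(S)=\sum_iU_i(S)+p\big(nf(S)-N(S)\big)+p\sqrt M\xi+\sum_iJ_i\big(g(t_i')-g(t_i)\big).$$
The last two terms do not depend on $S$, and are centered with variance $O(pM)=o(M)$. On $A_k$, the second term is $-p(v+o(1))\beta=-(x+o(1))\sqrt M$. Hence, uniformly on $A_k$,
$$N'(S)-N(S)=\sum_iU_i(S)-x\sqrt M+o_P(\sqrt M).\tag{4}$$

We apply Lemma 3 conditionally, with $R=p\lambda=x\sigma/v$. Whp $\sum_ig(t_i)\le2M$, and then $\sum_i|Y_S(t_i)|\le4M$ on $A_k$. Together with $E_\mu Y_S=O(\alpha b)$ and $p\to0$, this gives
$$\Gamma(S,S')=2\langle Y_S,Y_{S'}\rangle+D(S,S')+o(1).$$
So the diagonal tends to $2v$. By (3), whp at most $e^{-c\beta/2}|\mathcal G|^2$ pairs have $|D|>\sqrt b$. Since $R\le\lambda=o(\beta)$, this and Lemma 2(c) verify the condition on pairs. Lemma 3 and (4) now give, for fixed $y>0$,
$$|\{S\in A_k:N'(S)-N(S)\ge(y-x)\sqrt M\}|=e^{L(k)-\sigma y^2/(4x)+o_P(\sigma)}.\tag{5}$$
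Taking $y=2x$, we obtain
$$L'(k+x\sqrt M)\ge L(k)-x\sigma-o_P(\sigma).\tag{6}$$

For the reverse bound, put $k'=k+x\sqrt M$. Apply Lemma 3 to both $U_i$ and $-U_i$ on $A_{k'}$, and then exchange the two samples. All but a fraction $o_P(1)$ of the $S\in\mathcal G$ with $N'(S)\ge k'$ satisfy
$$N'(S)\le M+\epsilon_0\beta,\qquad (x-\epsilon)\sqrt M\le N'(S)-N(S)\le(x+\epsilon)\sqrt M .$$
Those with $|D(S,S)|>\sqrt b$ are negligible, by (2) and (3). The others belong to $A_{k-\epsilon\sqrt M}$ and are counted in (5) with $y=2x-\epsilon$. Since $(2x-\epsilon)^2/(4x)\ge x-\epsilon$,
$$L'(k+x\sqrt M)\le L(k-\epsilon\sqrt M)-(x-\epsilon)\sigma+o_P(\sigma).\tag{7}$$

Now use that $L'$ and $L$ have the same law. Inequality (6), with $x-\epsilon$ in place of $x$, gives the upper bound of the lemma. Inequality (7), with $k+\epsilon\sqrt M$ and $x+2\epsilon$ in place of $k$ and $x$, gives the lower bound with $3\epsilon$ in place of $\epsilon$.

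Larger $\epsilon$, and the case $x=0$, follow by monotonicity. For $x<0$, apply the result with $(u+x\pm\epsilon,\,-x,\,h+x\sigma)$ in place of $(u,x,h)$. □

**The Inverse of the Sampled Count.** Let $m_0$ be a median of $L(M)$. By Lemma 4,
$$m_0=\log Z+(v/2+o(1))\lambda .\tag{8}$$
Put $r=\lceil e^{m_0}\rceil$, so that eventually $1\le|\mathcal G|/r\le e^{0.6\lambda}$. Let $T$ be the average of the $r$ largest values of $N$ on $\mathcal G$. Let $\tau(h)$ be the $\lceil e^h\rceil$-th largest value, so that $F(u,h)=Pr(\tau(h)\ge M+u\sqrt M)$.

LEMMA 6. *We have $T=ET+\sqrt M\,\xi+o_P(\sqrt M)$. For each fixed $\epsilon>0$,*
$$\tau(m_0)\le T\le\tau(m_0-\epsilon\sigma)+o_P(\sqrt M).$$

**Proof:** For $A\subseteq\mathcal G$ with $|A|=r$, let $Y_A$ be the average of $Y_S$ over $A$. Then
$$V:=T-\sum_ig(t_i)=\max_A\sum_iY_A(t_i).$$
Let $\hat A$ be a maximizer. Replacing $t_i$ by $t_i'$ lowers $V$ by at most $Y_{\hat A}(t_i)-Y_{\hat A}(t_i')$. The Efron–Stein inequality, in the form that uses only positive parts, gives
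$$Var(V)\le2E\sum_iY_{\hat A}(t_i)^2+2M\,E\|Y_{\hat A}\|^2 .$$
By Lemma 2(c), $\|Y_A\|^2=o(1)$ uniformly in $A$. Furthermore,
$$\frac1M\sum_iY_A(t_i)^2-\|Y_A\|^2\le\sqrt b+\frac1{r^2}\sum_{S,S'\in\mathcal G}|D(S,S')|\,1_{|D(S,S')|>\sqrt b}.$$
By (3) and Cauchy–Schwarz, the right side has expectation at most $\sqrt b+O(e^{1.2\lambda-c\beta/2})=o(1)$. Thus $Var(V)=o(M)$, which proves the first claim.

Clearly $\tau(m_0)\le T$. Let $\tau^-=\tau(m_0-\epsilon\sigma)$. By (2), $\tau^-\ge M-\beta$ whp. At most $re^{-\epsilon\sigma}$ members of $\mathcal G$ have $N(S)>\tau^-$. Hence whp
$$T-\tau^-\le3\beta e^{-\epsilon\sigma}+\frac1r\sum_{S\in\mathcal G}(N(S)-M-2\beta)_+ .$$
The first term is $3\sigma e^{-\epsilon\sigma}\sqrt M=o(\sqrt M)$. For the second, $N(S)$ is binomial with mean at most $M$, so
$$E(N(S)-M-2\beta)_+\le b^{-1}Ee^{b(N(S)-M-2\beta)}\le b^{-1}e^{-\lambda}.$$
Since $b^{-1}=\sqrt M/\sigma$, the second term has expectation $o(\sqrt M)$. □

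**Proof of Theorem 1:** Theorem 2 covers bounded $\lambda$. For $\lambda\to\infty$, put $a=(ET-M)/\sqrt M$. Apply the upper bound of Lemma 5 with $h=m_0$, and its lower bound with $h=m_0-\epsilon\sigma$ and $x+\epsilon$ in place of $x$. With Lemma 6, this gives
$$Pr(a+\xi\ge x+3\epsilon)-o(1)\le Pr\big(L(M)\ge m_0+x\sigma\big)\le Pr(a+\xi\ge x-2\epsilon)+o(1).$$
Here $\xi\Rightarrow\mathcal N(0,q)$ with $q>0$, and $m_0$ is a median. Taking $x=0$ and $x=\epsilon$ forces $a\to0$. Hence $(L(M)-m_0)/\sigma\Rightarrow\mathcal N(0,q)$.

By Lemma 4, the same holds for $\log\hat Z$. Consequently $m=m_0+o(\sigma)$, and (8) completes the proof. □

### 3.3 Correcting the Estimator

The parameters of the law can be read from one sample. Put
$$\hat\sigma=\log\hat Z(\alpha)-\log\hat Z(\alpha e^{1/\sqrt M}).$$
Let $\hat\rho$ be the average of $N(S\cup S')/M$ over pairs of itemsets whose counts lie in $[M,Me^{1/\sqrt M})$. For real $h$, let $Z_h$ be the number of frequent itemsets in the perturbed database
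$$\mu_h=\big(1+h(g-E_\mu g)/\sqrt M\big)\mu .$$

THEOREM 3. *Assume the growth and overlap conditions, and let $\lambda$ and $q$ converge to finite positive limits. Then*
$$\frac{\log\hat Z-\hat\sigma^2(1-\hat\rho)/2-\log Z}{\hat\sigma\sqrt{\hat\rho-\alpha}}\Rightarrow\mathcal N(0,1).$$
*The limiting variance $\lambda q$ of this corrected estimator is optimal in the following sense. Every estimator $\hat\theta$ based on the sample satisfies*
$$\sup_{\mathcal H\subset\mathbb R\text{ finite}}\ \liminf\ \max_{h\in\mathcal H}E_{\mu_h}(\hat\theta-\log Z_h)^2\ge\lim\lambda q .$$

**Proof:** Since $1/\sqrt M=b/\sigma$, Theorem 2 and monotonicity in the threshold give $\hat\sigma=\sigma+o_P(1)$. They also show that the family defining $\hat\rho$ has size of order $Z$ in probability.

Its part outside $\mathcal W_K$ has expected size $O(Ze^{-K\lambda})$. Inside $\mathcal W_K$, the overlap condition and Chebyshev's inequality give $N(S\cup S')/M=\rho+o(1)$ for all but $o_P(Z^2)$ pairs. The averaged terms are at most $2$, so $\hat\rho=\rho+o_P(1)$. The first claim now follows from Theorem 2.

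Passing from $\mu$ to $\mu_h$ changes every support by a factor $1+O(b)$. For regular itemsets in a window, the factor is $1+(hq+o(1))/\sqrt M$. Hence $\log Z_h=\log Z+\sigma qh+o(1)$, by (G1) and Lemma 2(a). The log-likelihood ratio of the sample is $h\xi-h^2q/2+o_P(1)$.

For experiments with this expansion, and a target that moves by $\kappa h+o(1)$, the local asymptotic minimax theorem [18, Theorem 3.11.5] gives the lower bound $\kappa^2/q$. Take $\kappa=\sigma q$. □

## 4. CONDITIONS FOR LOG-NORMALITY

### 4.1 Necessity of the Overlap Condition

THEOREM 4. *Assume the growth condition. Let $\alpha$ converge, and let $\lambda$ converge to a finite limit. The following are equivalent.*

*(a) There is a log-normal law $\Lambda$, possibly degenerate, such that $\hat Z(\alpha e^{xb})/Z(\alpha e^{xb})\Rightarrow\Lambda$ for every fixed $x$.*

*(b) The overlap condition holds and $\rho$ converges.*

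**Proof:** Theorem 2 shows that (b) implies (a). Assume (a), and let the normal law underlying $\Lambda$ have variance $\lambda\gamma$. Put $u_S=X_S-f(S)$ and
$$C(S,S')=\langle u_S,u_{S'}\rangle=Cov(\xi_S,\xi_{S'}).$$
On a fixed window, eventually $\|u_S\|^2\le2$. We show that $C$ concentrates at $\gamma$. The tail of $\Lambda$ will give the upper bound, and its second moment the lower bound.

*Step 1: If $A\subseteq\mathcal W_K$ and $|A|\ge\delta Z$, then the average $u_A$ of $u_S$ over $A$ satisfies $\|u_A\|^2\le\gamma+o(1)$.*

Suppose instead that $\|u_A\|^2\to s>\gamma$ along a subsequence. Choose $0<\epsilon<1/2$ with $(1-2\epsilon)^2s>\gamma$, and let $\xi_A$ be the average of $\xi_S$ over $A$.

The covariances $Cov(\xi_S,\xi_A)$ are at most $2$ and have average $s+o(1)$. So a fraction at least $\epsilon s/2-o(1)$ of them are at least $(1-\epsilon)s$. For such an $S$, in any Gaussian limit, $\xi_S$ is a multiple at least $1-\epsilon$ of $\xi_A$ plus an independent centered normal variable. Thus, for fixed $y>0$,
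$$Pr\big(\xi_S>(1-2\epsilon)y,\ \xi_A>y\big)\ge\tfrac12Pr(\sqrt s\,G>y)-o(1).$$
Average over $S$, and put $c=\epsilon s/8$. With probability at least $c\,Pr(\sqrt s\,G>y)-o(1)$, at least $c|A|$ members of $A$ have $\xi_S>(1-2\epsilon)y$.

Take $y=\sigma(x+K+1)/(1-2\epsilon)$ with $x>0$. All these members are then counted by $\hat Z(\alpha e^{xb})$, so
$$\Lambda\big[\tfrac12c\delta e^{\lambda x},\infty\big)\ge c\,Pr\Big(\sqrt s\,G>\frac{\sigma(x+K+1)}{1-2\epsilon}\Big).$$
As $x\to\infty$, the logarithm of the right side is asymptotic to $-\lambda x^2/(2s(1-2\epsilon)^2)$. The logarithm of the left side is asymptotic to $-\lambda x^2/(2\gamma)$, or is eventually $-\infty$ if $\gamma=0$. This is a contradiction.

*Step 2: $C(S,S')\le\gamma+o(1)$ for all but $o(Z^2)$ pairs in $\mathcal W_K^2$.*

The average of $u_S\otimes u_S$ over $\mathcal W_K$ is a positive operator of trace at most $2$. Let $P$ project onto its top $k$ eigenvectors. The mean square of $C(S,S')-\langle Pu_S,Pu_{S'}\rangle$ is the sum of the squares of the other eigenvalues, which is at most $4/k$.

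Partition the ball of radius $\sqrt2$ in the range of $P$ into cells of diameter at most $\epsilon$, whose number is bounded in terms of $k$ and $\epsilon$. Step 1 applies to every cell that contains $Pu_S$ for at least $\delta Z$ itemsets. Each of these itemsets therefore has $\|Pu_S\|\le\sqrt\gamma+\epsilon+o(1)$. Let $\delta\to0$, then $k\to\infty$, then $\epsilon\to0$.

*Step 3: The second moment forces equality.*

Put $W=\hat Z/Z$. By Minkowski's inequality, Lemma 1 and (G1), $W$ has bounded third moment. For the same reasons, its part outside $\mathcal W_K$ has $L^2$ norm $O(e^{-K\lambda})$. So the first two moments of $W$ converge to those of $\Lambda$. The central limit theorem and (G1) give $EW=e^{\lambda(1-\alpha)/2}+o(1)$. Since $\Lambda$ is log-normal,
$$EW^2=e^{\lambda(1-\alpha+\gamma)}+o(1).\tag{9}$$

Let $Q(z,z',c)$ be the probability that two centered jointly normal variables, of variance $1-\alpha$ and covariance $c$, exceed $z$ and $z'$. It is continuous, and strictly increasing in $c$ on $[-(1-\alpha),1-\alpha]$. Extend it as a constant in $c$ on either side of this interval. With $z_S=(M-nf(S))/\sqrt M$,
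$$EW^2=Z^{-2}\sum_{S,S'\in\mathcal W_K}Q\big(z_S,z_{S'},C(S,S')\big)+o(1)+O(e^{-K\lambda}).$$
Put $\gamma'=\min(\gamma,1-\alpha)$. If every $C(S,S')$ is replaced by $\gamma'$, then by (G1) the normalized sum tends to $e^{\lambda(1-\alpha+\gamma')}$ as we take the limit and then let $K\to\infty$. By Step 2, this replacement lowers the normalized sum by at most $o(1)$. So (9) forces $\gamma'=\gamma$.

If a non-vanishing fraction of the pairs in some window had $C\le\gamma-\delta$, the replacement would raise the normalized sum by a positive constant, in that window and in every larger one. This contradicts (9). Hence $C=\gamma+o(1)$ for all but $o(Z^2)$ pairs in each window. Finally, $f(S\cup S')/\alpha=C(S,S')+\alpha+o(1)$, which gives (b). □

### 4.2 Log-Concave Counts

The overlap condition concerns pairs of itemsets. It can nevertheless be deduced from the single curve $a\mapsto Z(a)$.

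THEOREM 5. *Assume (G1). Suppose a continuous function $s:[0,2]\to\mathbb R$ satisfies $s(1)=0$ and*
$$s(1-\Delta)+s(1+\Delta)<0\qquad(0<\Delta\le1).$$
*Suppose also that $\log Z(a\alpha)\le\log Z+\beta s(a)+o(\beta)$ for every fixed $a\in[0,2]$. Then the overlap condition holds.*

For fixed $\alpha$, such an $s$ exists if $\beta^{-1}\log(Z(a\alpha)/Z)$ converges on $[0,1/\alpha]$ to a continuous concave function that is strictly concave near $1$. If $1/\alpha<2$, extend the limit by a sufficiently steep decreasing line. Items of support below $\alpha/2$ may be deleted before checking the hypothesis, since they occur in no member of a window.

**Proof:** Let $A,A'\subseteq\mathcal W_K$ have size at least $Ze^{-o(\beta)}$, and let $g_A,g_{A'}$ be the averages of $X_S$ over them. We first show that
$$\|g_A-g_{A'}\|\to0.\tag{10}$$

We use the entropy form of the four functions theorem [1], with the coupling idea of [10]. Generate uniform members $S\in A$ and $S'\in A'$ one item at a time. Let $p$ and $p'$ be the conditional probabilities of including the next item, each given its own set's past. Use one uniform random number for both decisions.

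Given the joint past, the item enters $U=S\cup S'$ with probability $\max(p,p')$ and $V=S\cap S'$ with probability $\min(p,p')$. The chain rule, and the fact that conditioning reduces entropy, give
$$Ent(U)+Ent(V)\ge Ent(S)+Ent(S')\ge2\log Z-o(\beta).\tag{11}$$

We have $X_U=X_SX_{S'}$ and $X_V\ge\max(X_S,X_{S'})$, so $f(U)+f(V)\ge f(S)+f(S')$. Put $\Delta=(1-f(U)/\alpha)_+$. Fix an integer $k\ge2$ and let $J=\lceil k\Delta\rceil$. Eventually,
$$f(U)\ge\alpha(1-J/k),\qquad f(V)\ge\alpha(1+(J-2)/k).$$
The variable $J$ has at most $k+1$ values. Conditioning on it therefore gives
$$Ent(U)+Ent(V)\le2\log Z+\beta\,E\big[s(1-J/k)+s(1+(J-2)/k)\big]+o(\beta).$$
Compare this with (11) and let $k\to\infty$. Uniform continuity of $s$ yields $E[s(1-\Delta)+s(1+\Delta)]\ge-o(1)$, so $E\Delta\to0$. Now (10) follows from
$$\|g_A-g_{A'}\|^2\le E\big[f(S)+f(S')-2f(U)\big]/\alpha\le2E\Delta+o(1).$$

Take $A'=\mathcal B$ and fix $K'$. Since $\lambda=o(\beta)$, (10) holds uniformly over families of size at least $Ze^{-K'\lambda}$. So, for any $\varphi$ with $\|\varphi\|\le2$, eventually at most $2Ze^{-K'\lambda}$ members $S'\in\mathcal W_K$ have $|\langle\varphi,X_{S'}-g\rangle|>\delta/2$. Otherwise, those with one sign would form a family violating (10).

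Apply this with $\varphi=g$ and with $\varphi=X_S$ for each $S\in\mathcal W_K$. At most $4Ze^{-K'\lambda}|\mathcal W_K|$ pairs then have $|\langle X_S,X_{S'}\rangle-\rho|>\delta$. By (G1), this is at most $e^{-K\lambda}Z^2$ when $K'$ is large. □

## 5. EXAMPLES

We give analytical examples only, and make no claim that a particular benchmark dataset meets our conditions.

**A Log-Concave Database.** With probability $1/2$, a transaction contains all $d$ items. Otherwise it omits one uniformly chosen item. Fix $\alpha\in(3/4,1)$, and put $\kappa=2(1-\alpha)$ and $\ell=\log((1-\kappa)/\kappa)$. Then
$$Z(a)=\sum_{k\le2(1-a)d}\binom dk .$$
For $d\ll n\ll d^2$, the growth condition holds with $\beta=2\alpha\ell d$. Theorem 5 applies by concavity of the binary entropy. The union of two typical members of $\mathcal B$ has about $(2\kappa-\kappa^2)d$ items, so $\alpha q\to\kappa^2/4$ and $\alpha v\to\kappa(1-\kappa)/2$. Theorem 1 gives
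$$m-\log Z\sim\kappa(1-\kappa)\ell^2d^2/n,\qquad \sqrt{\lambda q}\sim\kappa\ell d/\sqrt n .$$

For $n\asymp d^2$, the steps of $Z(a)$ violate (G1). They disappear if half of the items are omitted $\sqrt2$ times as often as the others, by the uniform large deviation expansion for non-lattice sums [14]. Padding either database with empty transactions, and rescaling $\alpha$ and $n$, gives examples with $\alpha\to0$.

**Databases Generated by a Sketch Matrix.** Consider the following version of the block model of [11]. There are finitely many transaction groups, of weights $w_i$, and item groups, of sizes $\pi_jd$. A transaction of group $i$ omits each item of group $j$ independently with probability $c_{ij}/d$, where $c_{ij}>0$. An itemset with $x_jd$ items in group $j$ has support $\Phi(x)+O(1/d)$, where
$$\Phi(x)=\sum_iw_i\exp\Big(-\sum_jc_{ij}x_j\Big).$$
With $h_2$ the binary entropy,
$$\log Z(a)=d\max\Big\{\sum_j\pi_jh_2(x_j/\pi_j):\Phi(x)\ge a\Big\}+O(\log d).$$

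Fix $\alpha\in(\Phi(\pi/2),1)$ and suppose the maximizer $x^*$ is unique. It is interior, and its Lagrange multiplier gives the maximum a negative derivative at $\alpha$. So the growth condition holds with $\beta\asymp d$ when $d\ll n\ll d^2/\log d$.

Outside a fraction $e^{-\Omega(d)}$ of the pairs in a window, the union has group sizes close to $y_jd$, where $y_j=2x_j^*-(x_j^*)^2/\pi_j$. Thus the overlap condition holds with $\alpha\rho\to\Phi(y)$. Since
$$\alpha^2\le\Phi(2x^*)<\Phi(y)<\alpha,$$
Theorem 1 applies.

**Growth Alone Is Not Enough.** Take two disjoint ordered blocks of $d$ items. A transaction chooses a block uniformly, and then a prefix of uniform length in $\{1,\dots,d\}$. Then $\log Z(a)=(1-2a)d\log2+O(1)$ for $0<a\le1/2$. The growth condition therefore holds at $\alpha=1/4$, with $\beta=(d\log2)/2$, for $d\ll n\ll d^2$.

Here $\hat Z=2^{J_1}+2^{J_2}-1$, where $J_i$ is the length of the longest prefix of block $i$ that is frequent in the sample. The central limit theorem for sample quantiles gives
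$$(\log\hat Z-\log Z)/\sigma\Rightarrow\max(G_1,G_2),$$
where $G_1,G_2$ are centered and jointly normal, with variance $3/4$ and covariance $-1/4$. This limit is not normal.

## 6. RELATED WORK

The closest work is [11], which raised the question and proved limit theorems for a fixed database. We know of no earlier log-normal limit theorem for the sampling estimator. Toivonen [17] and Riondato and Upfal [15] bound the sample size needed to approximate individual supports. Such bounds place $\hat Z$ between the true counts at two thresholds, but do not determine its law. Lhote, Rioult and Soulet [13] compute average counts in Bernoulli and Markov models. Kirsch et al. [12] obtain a Poisson approximation for itemsets of fixed size when items are independent. Boley and Grosskreutz [4] show that the count is hard to approximate in general and give a Markov chain estimator.

Our methods draw on the study of disordered systems, where $\log\hat Z$ corresponds to a free energy. Gaussian fluctuations of free energies are known in specific models, for example [2, 7]. Chatterjee [6] and Barbier, Chan and Macris [3] use correlation inequalities to show that overlaps concentrate in ferromagnets. Theorem 5 is in the same spirit, and its inequality (11) belongs to the line of work in [1, 10]. Those results on spin systems concern Gibbs weights in prescribed models. Here the database is constrained only by the stated conditions, and the threshold is a hard constraint. Lemmas 5 and 6 handle that constraint at the scale of the fluctuations.

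## 7. CONCLUSIONS AND FUTURE WORK

Under the growth, overlap and non-degeneracy conditions, the growth exponent $\beta$ and the overlap $\rho$ determine the log-normal law of the sampling estimator and its leading-order bias. Strict log-concavity of the counts implies the overlap condition, and that condition is necessary in the sense of Theorem 4.

Three questions remain. We prove necessity and correct the estimator only for $\alpha n\asymp\beta^2$. For smaller samples, the $o(\lambda)$ error in our bias formula may exceed the standard deviation, so confidence intervals would need a finer expansion. Finally, samples with $\alpha n=O(\beta)$ lie outside our analysis.

## 8. REFERENCES

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43:183–185, 1978.

[2] M. Aizenman, J. L. Lebowitz, and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 112:3–20, 1987.

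[3] J. Barbier, C. L. Chan, and N. Macris. Concentration of multi-overlaps for random ferromagnetic spin models. arXiv:1901.06521.

[4] M. Boley and H. Grosskreutz. Approximating the number of frequent sets in dense data. *Knowl. Inf. Syst.*, 21(1):65–89, 2009.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. arXiv:1404.7178.

[7] A. Coja-Oghlan, D. Kaaser, M. Rolvien, P. Zakharov, and K. Zampetakis. Fluctuations of the Ising free energy on Erdős–Rényi graphs. arXiv:2601.08590.

[8] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.

[9] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24:2613–2626, 1981.

[10] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. arXiv:1905.04038.

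[11] R. Jin, S. McCallen, Y. Breitbart, D. Fuhry, and D. Wang. Estimating the number of frequent itemsets in a large database. In *EDBT*, 2009.

[12] A. Kirsch, M. Mitzenmacher, A. Pietracaprina, G. Pucci, E. Upfal, and F. Vandin. An efficient rigorous approach for identifying statistically significant frequent itemsets. arXiv:1002.1104.

[13] L. Lhote, F. Rioult, and A. Soulet. Average number of frequent (closed) patterns in Bernoulli and Markovian databases. In *ICDM*, pages 713–716, 2005.

[14] V. V. Petrov. On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.*, 10:287–298, 1965.

[15] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. arXiv:1111.6937.

[16] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[17] H. Toivonen. Sampling large databases for association rules. In *VLDB*, 1996.

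[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
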